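\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{A Short Proof of an Event-Triggered Stabilization Criterion for Linear Time-Delay Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of K.~Zhang's criterion for event-triggered stabilization of linear systems with a bounded continuous delay. Under a linear matrix inequality and a bound on the triggering parameters, the criterion yields global exponential stability and absence of Zeno behavior. It also yields a uniform lower bound on the inter-event times when the triggering threshold decays slowly enough. We obtain stability by evaluating one derivative at a maximum of the weighted Lyapunov function, and both statements on the event times from one closed-form inequality. The same argument allows a non-strict matrix inequality and any positive threshold amplitude. Two scalar examples illustrate the hypotheses.
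\end{abstract}

\section{Introduction}\label{Sec1}

\IEEEPARstart{A}{n} event-triggered controller holds its output constant until the sampling error becomes too large (see, e.g.,~\cite{PT:2007,HJT:2012}). Its analysis has two tasks: to prove stability, and to rule out \emph{Zeno behavior}, the accumulation of updates in finite time. Delays in the plant make the second task harder, since a threshold that depends only on the current state can produce Zeno behavior even in a scalar linear system~\cite{ZG:2021}. One remedy is to add a decaying exponential to the threshold. Such thresholds were used for multi-agent systems in~\cite{SDJ:2013}, and for nonlinear time-delay systems, by means of Lyapunov--Krasovskii functionals, in~\cite{ZGB:2022,ZGB:note}.

For linear systems with a bounded time-varying delay, Zhang~\cite[Theorem~1]{KZ:2023} gave a criterion of this kind in terms of a linear matrix inequality (LMI). Its stability part rests on a forced version of Halanay's inequality~\cite[p.~378]{AH:1966} for the upper right Dini derivative. Jonker and Zhang~\cite{JZ:2026} later pointed out two gaps in the proof of that inequality and repaired them. The repair uses a perturbed characteristic root, a first crossing time, an estimate to the left of that time, the monotonicity theorem for Dini derivatives, and two passages to the limit. The event times are treated in~\cite{KZ:2023} in two cases, each with its own transcendental equation. As far as we know, \cite{KZ:2023} together with~\cite{JZ:2026} is the only complete proof of the criterion in the literature.

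We give a proof that needs none of these devices. A closed-loop trajectory has an ordinary left derivative at every positive time, event times included, and this derivative obeys the Lyapunov inequality. At a positive time where the exponentially weighted Lyapunov function is largest, its left derivative is non-negative, and the inequality turns into a bound on the maximum. A constant bound on the speed of the state between two events then gives an explicit estimate for each inter-event time. Apart from elementary calculus, we use only the existence and uniqueness of solutions of linear delay equations. All conclusions of~\cite[Theorem~1]{KZ:2023} are recovered, with the same decay estimate. The techniques are classical, and their sources are given in Remarks~\ref{Remark1} and~\ref{Remark2}.

Section~\ref{Sec2} describes the closed loop. Section~\ref{Sec3} proves the maximum principle, and Section~\ref{Sec4} proves the criterion. Examples and conclusions follow in Sections~\ref{Sec5} and~\ref{Sec6}.

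\emph{Notation.} We write $\mathbb{R}^+=[0,\infty)$, and $\|\cdot\|$ is the Euclidean norm or the matrix norm it induces. For a symmetric matrix $S$, the relation $S\leq 0$ means that $S$ is negative semidefinite. A dot denotes the \emph{left} derivative,
\[
\dot{w}(t)=\lim_{\delta\rightarrow 0^+}\frac{w(t)-w(t-\delta)}{\delta}.
\]

\section{Problem Formulation}\label{Sec2}

The setting is that of~\cite{KZ:2023}. With $t_0=0$, consider
\begin{equation}\label{system}
\left\{\begin{array}{l}
\dot{x}(t)=A_1x(t)+A_2x(t-\tau(t))+BKx(t_k),\\
\hfill t\in(t_k,t_{k+1}),\\
x(s)=\phi(s),\quad s\in[-\bar{\tau},0],
\end{array}\right.
\end{equation}
where $A_1,A_2\in\mathbb{R}^{n\times n}$, $B\in\mathbb{R}^{n\times m}$ and $K\in\mathbb{R}^{m\times n}$. The state $x$, the initial function $\phi$ and the delay $\tau:\mathbb{R}^+\rightarrow[0,\bar{\tau}]$ are continuous, and $\bar{\tau}\geq0$. Given a symmetric positive definite matrix $P$, put
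\[
V(t)=x^\top(t)Px(t),\qquad M=\max_{-\bar{\tau}\leq s\leq 0}V(s).
\]
For parameters $\alpha,\beta>0$ and $\sigma\geq0$, the event times are
\begin{equation}\label{eventtime}
t_{k+1}=\inf\{t>t_k:~\mathcal{C}_k(t)\geq\alpha Me^{-\beta t}\},
\end{equation}
where
\[
\mathcal{C}_k(t)=2x^\top(t)PBK\big(x(t_k)-x(t)\big)-\sigma V(t).
\]
If the set in~\eqref{eventtime} is empty, then $t_{k+1}=\infty$ and the sequence ends. For $\phi=0$ the rule degenerates, and the solution is understood to be $x=0$ with no updates. We therefore assume $M>0$, as is done implicitly in~\cite{KZ:2023}.

The solution is built one interval at a time. Once it is known up to $t_k$, the linear delay equation in~\eqref{system}, whose forcing term is constant, has a unique continuation that is continuously differentiable on $[t_k,\infty)$ (see~\cite[Ch.~6]{HVL:1993}). We follow this continuation until $t_{k+1}$. Since $\mathcal{C}_k(t_k)\leq0$ and the threshold is positive, continuity gives $t_{k+1}>t_k$ and
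\begin{equation}\label{trigger}
\mathcal{C}_k(t)\leq\alpha Me^{-\beta t}\quad\text{for real }t\in(t_k,t_{k+1}],
\end{equation}
with equality at $t_{k+1}$ if this time is finite. Because the dot is a left derivative, the equation in~\eqref{system} also holds at a finite $t_{k+1}$. This defines $x$ on $[-\bar{\tau},T^*)$, where $T^*=\sup_kt_k$.

\emph{Zeno behavior} means that $T^*<\infty$. The system is \emph{globally exponentially stable} if there are $N,\mu>0$ such that $\|x(t)\|\leq Ne^{-\mu t}\max_s\|\phi(s)\|$ for all $\phi$ and all $t\geq0$.

\section{Maximum Principle}\label{Sec3}

The following estimate of Halanay type is all we need for stability.

\begin{lemma}\label{Lemma}
Let $a,b,\alpha,\eta,M>0$ satisfy $\gamma:=a-\eta-be^{\eta\bar{\tau}}>0$. Let $v:[-\bar{\tau},T^*)\rightarrow\mathbb{R}^+$ be continuous, with $v\leq M$ on $[-\bar{\tau},0]$. Suppose that at each $t\in(0,T^*)$ the left derivative exists and
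\begin{equation}\label{Halanay}
\dot{v}(t)\leq-av(t)+bv(t-\tau(t))+\alpha Me^{-\eta t}.
\end{equation}
Then $v(t)\leq\max\{1,\alpha/\gamma\}Me^{-\eta t}$ on $[-\bar{\tau},T^*)$.
\end{lemma}

\begin{proof}
Fix $T\in[0,T^*)$, and let $s$ maximize $w(t)=e^{\eta t}v(t)$ over $[-\bar{\tau},T]$. If $s\leq0$, then $w(s)\leq M$. If $s>0$, then maximality gives $\dot{w}(s)\geq0$ and $w(s-\tau(s))\leq w(s)$, so that
\begin{align*}
0\leq\dot{w}(s)&\leq(\eta-a)w(s)+be^{\eta\tau(s)}w(s-\tau(s))+\alpha M\\
&\leq-\gamma w(s)+\alpha M.
\end{align*}
Thus $w(s)\leq\alpha M/\gamma$ in this case.
\end{proof}

\begin{remark}\label{Remark1}
Testing the derivative only where a Lyapunov function dominates its past is Razumikhin's idea (see~\cite{ADM:1995}). Its use with an exponential weight is also standard (see, e.g.,~\cite{XM:1996}). Inhomogeneous Halanay inequalities are studied in much greater generality in~\cite{GH:2018}, and a left Dini derivative is used at a first crossing time in~\cite[Lemma~2]{ZGB:note}. The lemma of~\cite{KZ:2023,JZ:2026} assumes only a bound on the right Dini derivative. That derivative can be negative at a maximum, which is the main difficulty addressed in~\cite{JZ:2026}. Lemma~\ref{Lemma} assumes left differentiability instead. By Section~\ref{Sec2}, this places no restriction on system~\eqref{system}.
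\end{remark}

\section{Stabilization Criterion}\label{Sec4}

We now state and prove the criterion. Its last sentence contains~\cite[Theorem~1]{KZ:2023}.

\begin{theorem}\label{Th}
Let $b,h>0$, a symmetric positive definite $Q\in\mathbb{R}^{n\times n}$ and $R\in\mathbb{R}^{m\times n}$ satisfy
\begin{equation}\label{LMI}
\begin{bmatrix}
G+G^\top+(b+h)Q & A_2Q\\
QA_2^\top & -bQ
\end{bmatrix}\leq0,
\end{equation}
where $G=A_1Q+BR$. Let $P=Q^{-1}$, $K=RP$, $\alpha,\beta>0$ and $0\leq\sigma<h$. Take any $\eta\in(0,\beta]$ such that
\begin{equation}\label{gamma}
\gamma(\eta):=b+h-\sigma-\eta-be^{\eta\bar{\tau}}>0;
\end{equation}
every small $\eta>0$ qualifies. Set
\begin{gather*}
\kappa=\max\{1,\alpha/\gamma(\eta)\},\quad L=\|A_1\|+\|A_2\|+\|BK\|,\\
c=2\kappa L\|Q\|\,\|PBK\|e^{\eta\bar{\tau}}.
\end{gather*}
Then, for every $\phi\neq0$, system~\eqref{system}--\eqref{eventtime} has no Zeno behavior, and
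\begin{align}
V(t)&\leq\kappa Me^{-\eta t}&&\text{for }t\geq-\bar{\tau},\label{Vbound}\\
t_{k+1}-t_k&\geq\frac{\alpha}{\alpha\beta+ce^{(\beta-\eta)t_k}}&&\text{if }t_k<\infty.\label{gap}
\end{align}
The system is globally exponentially stable. If $\eta=\beta$, all inter-event times are at least $\Delta=\alpha/(\alpha\beta+c)>0$.

In particular, if $h>\alpha+\sigma$ and $\lambda$ is the real root of
\begin{equation}\label{lambda}
b+h-\sigma=be^{\lambda\bar{\tau}}+\lambda+\alpha,
\end{equation}
then these conclusions hold with $\eta=\min\{\lambda,\beta\}$ and $\kappa=1$, so the uniform bound $\Delta$ holds whenever $\beta\leq\lambda$.
\end{theorem}

\begin{proof}
Evaluating the quadratic form in~\eqref{LMI} at the vector $(Px,Py)$ gives, for all $x,y\in\mathbb{R}^n$,
\[
2x^\top P\big((A_1+BK)x+A_2y\big)\leq-(b+h)x^\top Px+by^\top Py.
\]
Take $x=x(t)$ and $y=x(t-\tau(t))$ with $t_k<t\leq t_{k+1}$. By~\eqref{system} and the definition of $\mathcal{C}_k$,
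\[
\dot{V}(t)\leq-(b+h-\sigma)V(t)+bV(t-\tau(t))+\mathcal{C}_k(t).
\]
Here $\mathcal{C}_k(t)\leq\alpha Me^{-\eta t}$ by~\eqref{trigger}, since $\eta\leq\beta$. Lemma~\ref{Lemma} with $a=b+h-\sigma$ therefore gives~\eqref{Vbound} on $[-\bar{\tau},T^*)$.

To prove~\eqref{gap}, we may assume that $T_k=t_{k+1}-t_k$ is finite, so that $t_{k+1}<T^*$. Since $\|x\|^2\leq\|Q\|V$, on $[t_k-\bar{\tau},t_{k+1}]$ we have $\|x\|\leq\rho$, where
\[
\rho^2=\kappa M\|Q\|e^{-\eta(t_k-\bar{\tau})}.
\]
By~\eqref{system}, $\|\dot{x}\|\leq L\rho$ on $(t_k,t_{k+1})$, and hence $\|x(t_k)-x(t_{k+1})\|\leq L\rho T_k$. Equality in~\eqref{trigger} at $t_{k+1}$ now yields
\[
\alpha Me^{-\beta t_{k+1}}\leq2\|PBK\|L\rho^2T_k=cMe^{-\eta t_k}T_k.
\]
Dividing by $Me^{-\beta t_k}$ and using $1-z\leq e^{-z}$, we get
\[
\alpha(1-\beta T_k)\leq ce^{(\beta-\eta)t_k}T_k,
\]
which is~\eqref{gap}.

The right side of~\eqref{gap} stays away from zero while $t_k$ ranges over a bounded interval. Such an interval thus contains finitely many events, and $T^*=\infty$. So~\eqref{Vbound} holds for all $t\geq-\bar{\tau}$, and it gives the stability estimate
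\[
\|x(t)\|^2\leq\kappa\|Q\|\,\|P\|e^{-\eta t}\max_s\|\phi(s)\|^2.
\]
For $\eta=\beta$, the right side of~\eqref{gap} equals $\Delta$.

Finally, $\gamma$ is strictly decreasing, and~\eqref{lambda} says that $\gamma(\lambda)=\alpha$. If $\gamma(0)=h-\sigma>\alpha$, then $\lambda>0$, and $\eta=\min\{\lambda,\beta\}$ satisfies $\gamma(\eta)\geq\alpha$. Hence~\eqref{gamma} holds and $\kappa=1$.
\end{proof}

\begin{remark}\label{Remark2}
The Lyapunov computation above is that of~\cite{KZ:2023}. Comparing the distance traveled since the last event with an exponential threshold is also a known method~\cite{SDJ:2013,ZGB:2022,ZGB:note,KZ:2023}. In~\cite{KZ:2023}, the decaying bound on $\dot{x}$ is integrated term by term, and the cases $\beta>\lambda$ and $\beta\leq\lambda$ lead to two auxiliary functions whose roots bound the inter-event times. Freezing the bound at $t_k$ and replacing $e^{-z}$ by its tangent line leave a single inequality that is linear in $T_k$. The resulting $\Delta$ is explicit and independent of $\phi$. We do not claim that it exceeds the implicit bound in the proof of~\cite{KZ:2023}.
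\end{remark}

\begin{remark}\label{Remark3}
Theorem~\ref{Th} relaxes three hypotheses of~\cite[Theorem~1]{KZ:2023}. First, the LMI need not be strict. Second, $\alpha+\sigma<h$ is replaced by $\sigma<h$, so the amplitude $\alpha$ is free, as it is for the different triggering rule of~\cite{ZGB:2022,ZGB:note}. Third, the uniform bound on the inter-event times needs only $\gamma(\beta)>0$, whereas $\beta\leq\lambda$ means $\gamma(\beta)\geq\alpha$. In the added range of parameters, the factor $\kappa$ in~\eqref{Vbound} may exceed one.
\end{remark}

The theorem leads to the following design procedure.
\begin{itemize}
\item[I.] Find $b,h,Q,R$ satisfying~\eqref{LMI}, and set $P=Q^{-1}$, $K=RP$.
\item[II.] Pick $\sigma\in[0,h)$ and $\alpha>0$.
\item[III.] Pick $\beta>0$. To guarantee a minimum inter-event time, require also that $\gamma(\beta)>0$.
\end{itemize}

\section{Examples}\label{Sec5}

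The first example uses the relaxed hypotheses. The second shows that the uniform bound needs some restriction on $\beta$.

\begin{example}\label{Example1}
Take the scalar system of~\cite[Example~1]{KZ:2023}, where $A_1=0$, $A_2=-0.1$, $B=1$, $K=-0.2$ and $\tau(t)=\bar{\tau}=16$. Keep the values $b=0.1$, $h=0.2$, $\sigma=0.1$, $\alpha=0.09$ and $Q=1$ used there. The relation $K=RP$ gives $R=-0.2$, and all four entries of the matrix in~\eqref{LMI} equal $-0.1$. This matrix is negative semidefinite but singular, so these values need the non-strict LMI.

Here $\gamma(\eta)=0.2-\eta-0.1e^{16\eta}$. Since $\gamma(0.004)<\alpha$, the condition $\beta\leq\lambda$ forces $\beta<0.004$. On the other hand, $\gamma(0.03)\approx0.0084>0$, so Theorem~\ref{Th} applies with $\eta=\beta=0.03$. It gives $\kappa\approx10.7$, $c\approx2.08$ and $\Delta>0.04$.
\end{example}

\begin{example}\label{Example2}
Let $A_1=-2$, $A_2=0$, $B=Q=R=1$ and $\bar{\tau}=\sigma=0$. Then $P=K=1$, inequality~\eqref{LMI} reads $b+h\leq2$, and $\gamma(\eta)=h-\eta$. For $\beta<2$, take $h\in(\beta,2)$ and $b=2-h$. Theorem~\ref{Th} then gives a uniform lower bound on the inter-event times.

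Now let $\beta>2$. Solving~\eqref{system} from $t_k$ with the input held fixed gives
\begin{align*}
x(t_k+s)&=x(t_k)e^{-s}\cosh s,\\
\mathcal{C}_k(t_k+s)&=\tfrac12x(t_k)^2(1-e^{-4s}).
\end{align*}
By the first formula and induction, $x(t_k)^2\geq Me^{-2t_k}$. The second expression has a positive limit as $s\rightarrow\infty$, while the threshold tends to zero, so every $t_k$ is finite. Moreover, $t_k\rightarrow\infty$ by Theorem~\ref{Th}. Equality in~\eqref{trigger} at $t_{k+1}$ gives
\[
1-e^{-4(t_{k+1}-t_k)}\leq2\alpha e^{-(\beta-2)t_k}\rightarrow0.
\]
Thus the inter-event times tend to zero, although there is no Zeno behavior.
\end{example}

\section{Conclusions}\label{Sec6}

The stabilization criterion of~\cite{KZ:2023} follows from two elementary estimates: one at a maximum of $e^{\eta t}V(t)$, and one for the speed of the state between events. Under the non-strict LMI~\eqref{LMI} and $0\leq\sigma<h$, they give global exponential stability and exclude Zeno behavior for all $\alpha,\beta>0$. When $\gamma(\beta)>0$, they also give a lower bound on the inter-event times in closed form. The borderline case $\gamma(\beta)=0$ of that bound is not settled here.

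\end{document}
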